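# On the saturation of regularized ranking algorithms in the misranking error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized ranking algorithms are analyzed in Hilbert space norms, but they are tuned and compared by counting misranked pairs. We ask whether the qualification of a regularization scheme also limits its misranking rate. For Sobolev kernels of order $s$ on a closed $d$-dimensional manifold we find the exact asymptotics of the excess misranking risk of iterated Lavrentiev regularization. Away from resonant values of the parameter, the best rate from $m$ samples is $m^{-2k/(2k+d/(2s))}$, where the integer $k$ depends on the target. Generically $k$ equals the qualification, but it can be larger. For the Lavrentiev scheme and analytic data, the possible values are exactly $1,\dots,2s+1$ and $\infty$. The last one gives the rate $1/m$, and for Matérn kernels it characterizes eigenfunctions and isoparametric functions. We also show that a second Lavrentiev iteration can make the misranking rate polynomially worse.

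*Keywords:* Ranking, saturation, qualification, misranking error, isoparametric function

## 1. Introduction

Magnitude-preserving ranking [1, 2] fits the differences of observed ranks by least squares in a reproducing kernel Hilbert space (RKHS). Kriukova, Pereverzyev and Tkachenko [3] place this algorithm in a general regularization scheme and bound its error in the RKHS norm. Their bounds improve with the smoothness of the target until the qualification of the scheme is reached. Their experiments use another criterion. Both the choice of the parameter and the comparison of Lavrentiev regularization with its twice iterated version are based on the fraction of misranked pairs.

This raises a question that does not seem to have been asked: *does a scheme of finite qualification saturate in the misranking error, and which targets escape?* Lower bounds in a norm cannot decide this, because an increasing transformation of a ranking function changes no comparison.

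We answer the question for Sobolev kernels on closed manifolds and Morse targets. Theorem 7 gives the best rate and its constant, with the qualification replaced by an integer $k$ that we call the ordinal order. Corollary 8 shows that generic targets saturate at the qualification. Theorem 9 is a rigidity statement: if sufficiently many terms of the bias leave the ordering unchanged, then all of them do, and the rate becomes parametric. The number of terms required is sharp for the Lavrentiev scheme.

Section 2 fixes the setting and recalls related results. Section 3 contains the main theorems. Section 4 constructs and classifies exceptional targets, and shows that the hold-out rule of [3] attains the rates without knowing $k$.

## 2. Problem Setting and Previous Work

Let $X$ be a closed connected smooth manifold of dimension $d\ge2$, and let the marginal $\rho_X$ have a smooth positive density. We write $(\cdot,\cdot)$ for the inner product of $L_2=L_2(X,\rho_X)$. Let $A$ be an elliptic differential operator of order $2s>d$ with smooth real coefficients, symmetric and strictly positive in $L_2$. Its Green function $K$ generates the RKHS $\mathcal H_K=H^s(X)$ with $\langle g,g'\rangle_K=(Ag,g')$. Put $\gamma=d/(2s)<1$. The main example is the *Matérn kernel*, for which $A=(1-\Delta)^s$ and $\rho_X$ is the normalized Riemannian volume.

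The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of independent copies of $(x,f(x)+\varepsilon)$. The target $f$ is a smooth Morse function, that is, its critical points are non-degenerate. The noise is bounded, centered and independent of $x$. It has variance $\sigma^2$ and a square integrable density $\pi$.

Let $W(g)$ be the risk of $g$ minus that of $f$ for the misranking loss
$$1_{\{(y-y')(g(x)-g(x'))<0\}}+\tfrac12 1_{\{g(x)=g(x')\}}.$$
With $Z=f(x)-f(x')$ and $\psi(z)=\mathbb P(|\varepsilon-\varepsilon'|<|z|)$ we have
$$W(g)=\iint\psi(Z)\Big(1_{\{Z(g(x)-g(x'))<0\}}+\tfrac121_{\{g(x)=g(x')\}}\Big)d\rho_X(x)\,d\rho_X(x').\tag{1}$$
The density of $\varepsilon-\varepsilon'$ is continuous and maximal at zero. Hence $\psi(z)\le c_\pi|z|$, and $\psi(z)\sim c_\pi|z|$ as $z\to0$, where $c_\pi=2\int\pi^2$.

Put $\Phi_x=K_x-\int K_{x'}d\rho_X(x')$ and $\bar\Phi=\frac1m\sum_i\Phi_{x_i}$, so that $\langle g,\Phi_x\rangle_K=g(x)-(g,1)$. The operators of [3] are
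$$L=\int\Phi_x\otimes\Phi_x\,d\rho_X,\qquad L_{\mathbf x}=\frac1m\sum_i\Phi_{x_i}\otimes\Phi_{x_i}-\bar\Phi\otimes\bar\Phi .$$
The $\nu$ times iterated Lavrentiev scheme has qualification $\nu$. For $0<\lambda\le1$ it gives
$$f^\lambda_{\mathbf z}=g_\lambda(L_{\mathbf x})\frac1m\sum_iy_i(\Phi_{x_i}-\bar\Phi),\qquad g_\lambda(t)=\sum_{i=0}^{\nu-1}\frac{\lambda^i}{(t+\lambda)^{i+1}}.$$
The cases $\nu=1,2$ are algorithms (4) and (13) of [3]. The data-free version is $f^\lambda=g_\lambda(L)Lf$.

In our setting $Lg=A^{-1}(g-(g,1))$. Let $w=A1$, and let $Pg=g-(g,w)/(1,w)$ be the $\mathcal H_K$-orthogonal projection onto the complement of $\ker L=\mathbb R1$. Define
$$u_0=Pf,\qquad u_{j+1}=PAu_j .$$
Then $Lu_{j+1}=u_j$, so up to a constant $f$ satisfies every Hölder source condition. The operator $B=AP=A-w\otimes w/(1,w)$ is self-adjoint in $L_2$ with domain $H^{2s}$, and it inverts $L$ modulo constants. Thus, modulo constants,
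$$u_j=B^jf,\qquad f^\lambda=q(\lambda B)f,\qquad q(t)=1-\Big(\frac t{1+t}\Big)^\nu.\tag{2}$$

Let $V\subset L_2$ be the closed subspace of functions of $f$.

**Definition.** The *ordinal order* of $f$ is $k=\min\{j\ge\nu:\ u_j\notin V\}$, with $\min\emptyset=\infty$. A value $\lambda$ is *resonant* if $f^\lambda\in V$.

For example, if $\nu=1$ and the kernel is Matérn, then $k\ge2$ means that $f$ solves a semilinear equation $(1-\Delta)^sf=F(f)$.

By the coarea formula, $\rho_X=\int\mu_t\,dt$, where $\mu_t$ is carried by $\{f=t\}$. Its mass $p(t)$ is the density of $f(x)$. Put $\mu=\int\mu_t\otimes\mu_t\,dt$ and
$$Q(g)=\frac12\int(g(x)-g(x'))^2d\mu=\int p(t)^2\operatorname{Var}(g\mid f=t)\,dt .$$
Then $Q(g)=0$ exactly when $g\in V$.

The closest statistical results concern regression in $L_2$. Li, Zhang and Lin [4] proved that kernel ridge regression cannot beat the order $m^{-2/(2+\gamma)}$ on any smooth non-zero target. Li, Gan, Shi and Lin [5] obtained exact error curves and saturation for a class of filters that contains the iterated scheme. Our sampling estimates use the standard resolvent comparisons, as those papers do. Upper bounds for the excess misranking risk go back to [6]. Quadratic expansions related to Lemma 4 are known for maximum rank correlation estimation [7] and for classification [8].

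The geometric precedent is the "Matzoh ball soup" problem, which asks for the solutions of the heat equation whose level surfaces do not move. The alternative between eigenfunctions and isoparametric functions comes from that literature [9, 10, 11], and averaging over level sets is used in [12]. Our rigidity theorem concerns operators of arbitrary even order, needs only finitely many conditions, and determines their number.

## 3. Misranking risk of the iterated Lavrentiev scheme

Constants $c,C>0$ do not depend on $m$ or $\lambda$. We use two known facts.

**Proposition 1** ([13], Theorem 5.1). *Let $e(x,x';\Lambda)$ be the kernel, with respect to $\rho_X$, of the spectral projection of $A$ on $[0,\Lambda]$. As $\Lambda\to\infty$, we have $\Lambda^{-\gamma}e(x,x;\Lambda)\to\omega(x)$ uniformly, where*
$$\omega\,d\rho_X=(2\pi)^{-d}\operatorname{vol}\{\xi:\sigma_A(x,\xi)\le1\}\,dx$$
*and $\sigma_A$ is the principal symbol. Off the diagonal, $\Lambda^{-\gamma}e(x,x';\Lambda)\to0$ locally uniformly.*

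**Proposition 2** ([14], Theorem 3.5). *The mean of $m$ independent centered Hilbert space valued variables of norm at most $b$ has norm at least $t$ with probability at most $2e^{-mt^2/(2b^2)}$.*

We first describe the smooth elements of $V$.

**Lemma 3.** *The density $p$ belongs to $L_r$ for all $r<\infty$. Every non-extremal level of $f$ contains a regular point. If $u\in V$ is smooth, then $u=F(f)$ everywhere and $\operatorname{Lip}F\le C\|u\|_{C^2}$. In particular, $du$ vanishes at the critical points of $f$.*

*Proof.* By the Morse lemma, $p$ is bounded, apart from logarithmic singularities at saddle values when $d=2$. A non-extremal level separates $X$. Since $d\ge2$, it is infinite and so contains a regular point.

The function $u$ is constant on almost every level. Take $x,x'$ on one level, with $x'$ regular unless the level is extremal. Any two neighborhoods of $x$ and $x'$ meet a common interval of levels, so $u(x)=u(x')$ by continuity.

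At regular points $|F'(f)|=|\nabla u|/|\nabla f|$. By compactness, every level at a fixed distance from the extremal values has a point with $|\nabla f|\ge c$. In Morse coordinates at a global extremum, $u$ is even. There $|\nabla u|\le C\|u\|_{C^2}|x|$, while $|\nabla f|\ge c|x|$. □

The next lemma identifies $Q$ as the quadratic part of the misranking risk.

**Lemma 4.** *Let $a=a_m\to0$, and let $e_m$ be random continuous functions with $\sup_x\mathbb Ee_m(x)^4\le Ca^4$. Let $h_m$ be deterministic Lipschitz functions with $h_m'\ge c$. Then $\mathbb EW(h_m(f)+e_m)=O(a^2)$. Suppose also that $\|h_m'-1\|_\infty\to0$ and that, for each $M$,*
$$\sup_{\operatorname{dist}(x,\bar x)\le Ma}\mathbb E|e_m(x)-e_m(\bar x)|^2=o(a^2).\tag{3}$$
*Then $\mathbb EW(h_m(f)+e_m)=c_\pi\mathbb EQ(e_m)+o(a^2)$.*

*Proof.* Let $\ell(x,x')$ be the expectation of the bracket in (1). Markov's inequality gives $\ell\le C\min(1,a^4/Z^4)$. The density of $Z$ is at most $\|p\|_2^2$, which proves the first claim. It also shows that pairs with $|Z|>Ma$ contribute at most $Ca^2/M^2$.

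Let $U$ be a neighborhood of the critical points, and let $p_U\le p$ be the density of the image of $\rho_X|_U$ under $f$. Pairs with $x\in U$ contribute at most $C\|p_U\|_2a^2$, and $\|p_U\|_2\to0$ as $U$ shrinks. Choose a continuous cutoff $0\le\chi\le1$ that vanishes near the critical points and equals $1$ outside $U$.

It remains to integrate $\chi(x)\psi(Z)\ell$ over $|Z|\le Ma$. Move $x$ along the field $\nabla f/|\nabla f|^2$ to the point $\bar x$ with $f(\bar x)=f(x')$. In the coordinates $z=Z$ and $(\bar x,x')$ we have, uniformly,
$$\chi(x)\,d\rho_X(x)\,d\rho_X(x')=(\chi(\bar x)+o(1))\,dz\,d\mu(\bar x,x').$$
Put $D=e_m(\bar x)-e_m(x')$. By the assumptions, the difference of the scores at $x$ and $x'$ is $z+D+\zeta$, where $\mathbb E\zeta^2=o(a^2)$ uniformly. So for each $\eta>0$,
$$|\ell-\mathbb P(z(z+D)<0)|\le\mathbb P(|z+D|\le\eta a)+o(1).$$
The last probability has integral $2\eta a$ in $z$. Since $\eta$ is arbitrary, the remaining part of the risk equals
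$$\frac{c_\pi}2\int\chi(\bar x)\,\mathbb E\min(D^2,M^2a^2)\,d\mu+o(a^2).$$
Removing the cutoff and the truncation changes this by at most $C(\|p_U\|_2+M^{-2})a^2$. Let $M\to\infty$ and shrink $U$. □

The covariance of the propagated noise is governed by $\Gamma_\lambda(x,x')=\langle Lg_\lambda(L)^2\Phi_x,\Phi_{x'}\rangle_K$.

**Lemma 5.** *Let $I_\nu=\gamma\int_0^\infty q(t)^2t^{\gamma-1}dt$. As $\lambda\to0$, we have $\lambda^\gamma\Gamma_\lambda(x,x)\to I_\nu\omega(x)$ uniformly, and $\lambda^\gamma\Gamma_\lambda(x,x')\to0$ locally uniformly off the diagonal.*

*Proof.* Expansion in the eigenfunctions of $L$ shows that $\Gamma_\lambda+1$ is the kernel of $q(\lambda B)^2$. With $S=(1+\lambda A)^{-1}$,
$$(1+\lambda B)^{-1}=S+\frac{\lambda\,Sw\otimes Sw}{(1,w)-\lambda(Sw,w)} .$$
The functions $S^jw$ are bounded in $\mathcal H_K$, hence uniformly bounded. Since $q(t)^2$ is a polynomial in $(1+t)^{-1}$, the kernels of $q(\lambda B)^2$ and $q(\lambda A)^2$ differ by $O(\lambda)$ uniformly. The latter kernel is $-\int_0^\infty e(x,x';t/\lambda)\,d(q(t)^2)$. Apply Proposition 1 and dominated convergence. □

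Fix $\theta$ with $\frac1{2+\gamma}<\theta<\frac1{3\gamma}$, which is possible since $\gamma<1$.

**Lemma 6.** *Let $m^{-\theta}\le\lambda\le1$ and $N=\lambda^{-\gamma}$. On an event $\Omega$ of probability $1-O(m^{-2})$, depending only on the inputs,*
$$f^\lambda_{\mathbf z}=f^\lambda+v+r+\text{const}.$$
*Here $\mathbb Ev=0$, $\mathbb Ev(x)v(x')=\sigma^2\Gamma_\lambda(x,x')/m$, and for some fixed $\eta>0$,*
$$\mathbb Ev(x)^4\le C\frac{N^2}{m^2},\qquad\mathbb E|v(x)-v(\bar x)|^2\le C\frac Nm\Big(\frac{\operatorname{dist}(x,\bar x)}{\lambda^{1/(2s)}}\Big)^{2\eta},$$
$$\big(\mathbb E\|r\|_\infty^41_\Omega\big)^{1/4}\le C\sqrt{N/m}\,\big(\lambda^{1-\gamma}+N^{3/2}m^{-1/2}\big).$$

*Proof.* Let $T=L+\lambda$, $\Psi_x=T^{-1/2}\Phi_x$, $h=\lambda^{1/(2s)}$ and $0<\eta<\min(1,s-d/2)$. The scaled Sobolev embedding reads
$$\|g\|_\infty+h^\eta[g]_{C^\eta}\le Ch^{-d/2}(\|g\|_{L_2}+h^s\|g\|_K).$$
Applying it to $g-(g,1)$ and using duality, we get
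$$\|\Psi_x\|_K^2\le CN,\qquad\|\Psi_x-\Psi_{\bar x}\|_K^2\le CN(\operatorname{dist}(x,\bar x)/h)^{2\eta}.\tag{4}$$
Let $\delta=\|T^{-1/2}(L_{\mathbf x}-L)T^{-1/2}\|$. Apply Proposition 2 to $\Psi_x$, and to the centered operators $\Psi_x\otimes\Psi_x$ in the Hilbert–Schmidt norm. This gives $(\mathbb E\delta^j)^{1/j}\le C_jN/\sqrt m$ for all $j$. Since $N\le m^{1/3}$, the event $\Omega=\{\delta\le\delta_0\}$ has the stated probability for any fixed $\delta_0\in(0,\frac12]$.

Put $R=\lambda T^{-1}$, $R_{\mathbf x}=\lambda(L_{\mathbf x}+\lambda)^{-1}$, $\xi_0=\frac1m\sum\varepsilon_i\Phi_{x_i}$ and $\xi=\xi_0-\bar\varepsilon\bar\Phi$, where $\bar\varepsilon=\frac1m\sum\varepsilon_i$. Then
$$f^\lambda_{\mathbf z}=u_0-R_{\mathbf x}^\nu u_0+g_\lambda(L_{\mathbf x})\xi,\qquad f^\lambda=u_0-R^\nu u_0.\tag{5}$$
Define $v(x)=\langle g_\lambda(L)\xi_0,\Phi_x\rangle_K$. Since $g_\lambda(t)\le\nu/(t+\lambda)$, this is a mean of independent centered variables whose size and variance are at most $CN$. Together with (4), this gives the claims about $v$.

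On $\Omega$ the operator $G=T^{1/2}(L_{\mathbf x}+\lambda)^{-1}T^{1/2}$ satisfies $\|G-I\|\le2\delta$. Hence $\|(GR)^iG-R^i\|\le C\delta$ for $i<\nu$. Moreover,
$$T^{1/2}(R_{\mathbf x}^\nu-R^\nu)u_0=\big((GR)^{\nu-1}G-R^{\nu-1}\big)T^{1/2}Ru_0,$$
$$T^{1/2}\big(g_\lambda(L_{\mathbf x})-g_\lambda(L)\big)T^{1/2}=\sum_{i<\nu}\big((GR)^iG-R^i\big).$$
As $u_0=Lu_1$, we have $\|T^{1/2}Ru_0\|_K\le C\lambda$. Pairing with $\Psi_x$ gives
$$\|r\|_\infty\le C\sqrt N\big(\delta\lambda+\delta\|T^{-1/2}\xi_0\|_K+|\bar\varepsilon|\,\|T^{-1/2}\bar\Phi\|_K\big).$$
Proposition 2 and Hölder's inequality complete the proof. □

We can now determine the misranking rate.

**Theorem 7.** *For $k<\infty$ put*
$$\alpha=\binom{k-1}{\nu-1}^2Q(u_k)>0,\qquad\beta=\sigma^2I_\nu\int\omega\,p(f)\,d\rho_X>0 .$$

*(a) If $k<\infty$ and $m^{-\theta}\le\lambda=\lambda_m\to0$, then*
$$\mathbb EW(f^\lambda_{\mathbf z})=(c_\pi+o(1))\Big(\alpha\lambda^{2k}+\frac{\beta}{m\lambda^\gamma}\Big).$$

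*(b) If $k<\infty$, then some interval $(0,\bar\lambda]\subset(0,1]$ contains no resonant value. For every such interval,*
$$\inf_{0<\lambda\le\bar\lambda}\mathbb EW(f^\lambda_{\mathbf z})\sim c_\pi\Big(1+\frac\gamma{2k}\Big)\Big(\frac{2k\alpha}\gamma\Big)^{\frac\gamma{2k+\gamma}}\Big(\frac\beta m\Big)^{\frac{2k}{2k+\gamma}}.\tag{6}$$

*(c) For any $k$, if $\lambda$ is fixed and $f^\lambda=h(f)$ with $h'\ge c>0$, then $\mathbb EW(f^\lambda_{\mathbf z})=O(1/m)$.*

*Proof.* Since $W\le1$, the complement of $\Omega$ is negligible throughout. Part (c) follows from Lemmas 4 and 6 with $a=m^{-1/2}$.

(a) For all $t\ge0$, the function $(t/(1+t))^\nu$ differs from its Taylor polynomial of degree $k$ by at most $Ct^{k+1}$. Since $u_0=L^{k+1}u_{k+1}$, the spectral theorem gives
$$f^\lambda=u_0-\sum_{j=\nu}^k(-1)^{j-\nu}\binom{j-1}{\nu-1}\lambda^ju_j+O(\lambda^{k+1})\quad\text{in }\mathcal H_K.\tag{7}$$
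By Lemma 3, $u_0$ and the terms with $j<k$ add up to $h_m(f)$ with $\|h_m'-1\|_\infty\to0$. Let $e_m$ be the rest of (7) plus $v+r1_\Omega$, and put $a^2=\lambda^{2k}+N/m$.

The term $r1_\Omega$ is $o(a)$ in fourth mean. Also $a=o(\lambda^{1/(2s)})$, because $\lambda^{-1/s}N/m\le N^2/m\to0$. Hence (3) holds and Lemma 4 applies. Since $\mu$ is finite and $\mathbb Ev=0$,
$$\mathbb EQ(e_m)=\alpha\lambda^{2k}+\frac{\sigma^2}m\int\big(\Gamma_\lambda(x,x)-\Gamma_\lambda(x,x')\big)d\mu+o(a^2).$$
The diagonal is $\mu$-null because $d\ge2$. Lemma 5 and dominated convergence give (a).

(b) By (7), $Q(f^\lambda)\sim\alpha\lambda^{2k}$, so small values of $\lambda$ are not resonant. The expression in (a) is minimized at $\lambda^{2k+\gamma}=\gamma\beta/(2k\alpha m)$. This value is in the range of (a), and the minimum is the right side of (6). After passing to subsequences, two other ranges remain to be excluded.

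Suppose that $\lambda_m\to\lambda_*\in(0,\bar\lambda]$. The function $f^{\lambda_*}$ is non-constant on some regular level of $f$, so it strictly misranks a non-empty open set of pairs. Lemma 6 and Fatou's lemma give $\liminf\mathbb EW(f_{\mathbf z}^{\lambda_m})>0$.

Suppose that $\lambda\le\lambda_0:=m^{-\theta}$. Take $N,T,R,G,\Omega$ at the parameter $\lambda_0$, keep $R_{\mathbf x}$ at the parameter $\lambda$, and condition on inputs in $\Omega$. The bias in (5) is $b(x)=-\langle R_{\mathbf x}^\nu u_0,\Phi_x\rangle_K$. Since $L\le2(L_{\mathbf x}+\lambda_0)$ and $\|(L_{\mathbf x}+\lambda_0)R_{\mathbf x}^\nu\|\le\lambda_0$,
$$\|b\|_{L_2}^2=\|L^{1/2}R_{\mathbf x}^\nu Lu_1\|_K^2\le C\lambda_0^2=o(N/m).$$

Choose two flow boxes $U_1,U_2$ for $\nabla f/|\nabla f|^2$, at a positive distance from each other, that cross the same regular level. For $(x,x')\in U_1\times U_2$ put $\phi=\Phi_x-\Phi_{x'}$. The noise in the difference of the scores is $Y=\langle g_\lambda(L_{\mathbf x})\xi,\phi\rangle_K$. As $g_\lambda(t)\ge(t+\lambda_0)^{-1}$,
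$$\operatorname{Var}Y\ge\frac{\sigma^2}m\big\langle(G-GRG)T^{-1/2}\phi,T^{-1/2}\phi\big\rangle_K\ge\frac{\sigma^2}m\big(\langle LT^{-2}\phi,\phi\rangle_K-C\delta_0N\big)\ge\frac{cN}m .$$
The last step uses Lemma 5 with $\nu=1$ and a small $\delta_0$.

Now $\mathbb EY^4\le C(\mathbb EY^2)^2$, so $\mathbb EY_-=\frac12\mathbb E|Y|\ge c(\mathbb EY^2)^{1/2}$. The Paley–Zygmund inequality gives $\mathbb P(Y\le-4\tau)\ge c$, where $\tau=c'\sqrt{N/m}$ and $c'$ is small.

The pairs in $U_1\times U_2$ with $\tau/2\le Z\le\tau$ have measure at least $c\tau$, and each section of this set has measure at most $C\tau$. Those with $|b(x)|>\tau$ or $|b(x')|>\tau$ therefore have measure $o(\tau)$, by Chebyshev's inequality. Each remaining pair is misranked with probability at least $c$. Thus $\mathbb EW\ge c\tau^2\ge c\,m^{\theta\gamma-1}$, which is of larger order than (6). □

**Remark 1.** If $\nu<k<\infty$, the gain requires more regularization than norm estimates suggest. By (a), the usual $L_2$-optimal choice $\lambda\asymp m^{-1/(2\nu+\gamma)}$ gives only the order $m^{-2\nu/(2\nu+\gamma)}$.

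**Corollary 8.** *For a residual set of targets in $C^\infty(X)$, formula (6) holds with $k=\nu$ and $\bar\lambda=1$.*

*Proof.* Morse functions form an open dense set. By Lemma 3, it suffices to show that generically $f$ shares no critical point with $u_\nu$ or with any $f^\lambda$.

Let $S$ be $q(\lambda B)$ or $B^{-\nu}$, acting modulo constants. It is a bijection on smooth functions and is bounded from $L_2$ to $H^{2s}\subset C^1$. For each $x$, the map $g\mapsto(dg(x),dSg(x))$ is onto $(T_x^*X)^2$. Indeed, suppose $dg(x)\xi+dSg(x)\xi'=0$ for all smooth $g$. Then the first functional is bounded on $L_2$, so $\xi=0$, and hence $\xi'=0$.

Fix a compact interval $I\subset(0,1]$. The set of $f$ with $df(x)=df^\lambda(x)=0$ for some $(x,\lambda)\in X\times I$ is closed. By compactness, a finite-dimensional space $E$ of perturbations gives the above surjectivity for all $(x,\lambda)$ near $X\times I$. The triples $(g,x,\lambda)$, $g\in E$, for which both differentials for the target $f+g$ vanish form a manifold of dimension $\dim E+d+1-2d<\dim E$. Its projection to $E$ is null, so the closed set is nowhere dense. Take a countable union over $I$. The same argument without $\lambda$ applies to $u_\nu$. □

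The next theorem limits how far saturation can be postponed without disappearing.

**Theorem 9.** *Let $X$, $\rho_X$, $A$ and $f$ be real analytic. If $k<\infty$, then $k\le2s+1$ for $\nu=1$, and $k\le\nu+2s+1$ in general. If $k=\infty$, then every $\lambda$ is resonant, and $\mathbb EW(f^\lambda_{\mathbf z})=O(1/m)$ for each sufficiently small fixed $\lambda$.*

*Proof.* If $k$ exceeds the stated bound, then $u_i,\dots,u_{i+2s+1}\in V$, where $i=0$ for $\nu=1$ and $i=\nu$ otherwise. We show that all $u_j$ and all $f^\lambda$ then belong to $V$.

*Case 1: $u_i,\dots,u_{i+2s}$ are linearly dependent.* Applying $L^{i+2s}$, we find a non-zero polynomial in $L$ of degree at most $2s$ that annihilates $u_0$. So $u_0=\sum_n\varphi_n$ is a sum of at most $2s$ eigenfunctions with distinct eigenvalues $t_n>0$, and $u_j=\sum_nt_n^{-j}\varphi_n$. Inverting a Vandermonde matrix gives $\varphi_n\in V$, and the claim follows.

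*Case 2: they are independent.* The chain rule gives smooth functions $a_l$ on $X$ such that
$$A\,F(f)=\sum_{l=0}^{2s}a_l\,F^{(l)}(f),\qquad a_{2s}=(-1)^s\sigma_A(x,df).\tag{8}$$
On each interval of regular values, write $u_j=F_j(f)$ for $i\le j\le i+2s$. The $F_j$ are analytic, and they are independent by analytic continuation on $X$. So their Wronskian vanishes only at isolated points. Since $Au_j=u_{j+1}+\text{const}\in V$, solving the resulting $2s+1$ equations (8) gives $a_l\in V$ for all $l$. Consequently $A$ preserves $V\cap C^\infty$.

The function $a_{2s}\in V$ vanishes exactly at the critical points of $f$. By Lemma 3, these must all be global extrema.

It follows that the conditional expectation $\Pi:L_2\to V$ preserves $C^\infty$. On regular levels this is clear. Near an extremal level use Morse coordinates, in which $\rho_X$ has a smooth density $\varrho$. There $\Pi u$ is the quotient of the $O(d)$-averages of $u\varrho$ and of $\varrho$, each summed over the finitely many extremal points. This quotient is smooth.

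For smooth $u,u'$ we now have
$$(A\Pi u,u')=(A\Pi u,\Pi u')=(\Pi u,A\Pi u')=(u,A\Pi u')=(\Pi Au,u').$$
So $\Pi$ commutes with $A$ and $A^{-1}$. Hence all $u_j$ lie in $V$. The closed subspace $V\cap\mathcal H_K$ is invariant under $L$, so it contains every $f^\lambda$.

In both cases, $f^\lambda-u_0=-L^jR^\nu u_j$ for every $j$, and $\|R^\nu u_j\|_K\le\lambda\|u_{j+1}\|_K$. Since $L$ gains $2s$ derivatives, $f^\lambda\to u_0$ in $C^2$. By Lemma 3, $f^\lambda=h(f)$ with $h'\ge\frac12$ for small $\lambda$, and Theorem 7(c) applies. □

## 4. Illustrations

### 4.1. Academic example

For Matérn regression on a torus, a second iteration improves the $L_2$ rate on smooth non-zero targets [4, 5]. In ranking it can be useless or harmful.

**Proposition 10.** *For the Matérn kernel on $X=(\mathbb R/2\pi\mathbb Z)^d$ there are smooth Morse targets $f_1,f_2$ for which $\inf_{0<\lambda\le1}\mathbb EW(f^\lambda_{\mathbf z})$ behaves as follows.*

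| Target | $\nu=1$ | $\nu=2$ |
|---|---|---|
| generic | $\asymp m^{-2/(2+\gamma)}$ | $\asymp m^{-4/(4+\gamma)}$ |
| $f_1$ | $\asymp m^{-4/(4+\gamma)}$ | $\asymp m^{-4/(4+\gamma)}$ |
| $f_2$ | $O(1/m)$ | $\asymp m^{-4/(4+\gamma)}$ |

*Proof.* The first row is Corollary 8. Let $e=\sum_ic_i$, where $c_i=\cos x_i$. Among functions that are even in each variable and invariant under permutations, $e$ spans the eigenspace of $A$ for the eigenvalue $2^s$. Apply the implicit function theorem in a Sobolev space of such functions of high order. For small $\eta\ne0$ it gives a number $b$ near $2^s$ and a solution of
$$Ag=bg+\eta g^4,\qquad g=e+\eta g_1+O(\eta^2),\qquad(A-2^s)g_1=e^4 .$$
Here we used $e^4\perp e$. The solution is smooth by elliptic regularity, and it is Morse because $e$ is.

For $(\lambda,\tau)\in[0,1]^2$ let $\phi(t)=t^2(1+\tau t)/(1+\lambda t)^2$. We claim that, for small $\eta\neq0$, none of the functions $\phi(A)g$ is a function of $g$. Uniformly in $(\lambda,\tau)$,
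$$\eta^{-1}(\phi(A)-\phi(2^s))g\to H:=(\phi(A)-\phi(2^s))g_1\quad\text{in }C^1 .$$
If the claim fails, compactness gives $(\lambda,\tau)$ with $de\wedge dH=0$. Now $H$ is a polynomial of degree at most four in the $c_i$, so $\partial_{c_1}H=\partial_{c_2}H$. Its quartic terms in $c_1,c_2$ alone thus form a multiple of $(c_1+c_2)^4$.

On the other hand, the coefficients of $c_1^4$, $c_1^3c_2$, $c_1^2c_2^2$ in $H$ are those in $e^4$ multiplied by $(\phi(t)-\phi(2^s))/(t-2^s)$ at $t=17^s,11^s,9^s$ respectively. These three factors must be equal, so $\phi$ agrees with an affine function $\ell$ at four points. The cubic $t^2(1+\tau t)-\ell(t)(1+\lambda t)^2$ then vanishes identically. This forces $\ell$ to have a double zero at $0$, so $\ell=0$, which is impossible. The claim follows.

Take $f_1=g$ and $f_2=g+Ag=(1+b)g+\eta g^4$. Both are functions of $g$ with positive derivative. We use (2) and work modulo constants.

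For $\nu=2$ we have $f^\lambda=f-\lambda^2\phi(A)g$, with $\tau=0$ for $f_1$ and $\tau=1$ for $f_2$, while $u_2$ is $\phi(A)g$ at $\lambda=0$. For $\nu=1$ and $f_1$ we have $u_1\in V$, $u_2\notin V$, and $f^\lambda=g-\lambda Ag+\lambda^2\phi(A)g$ with $\tau=\lambda$. In these three cases $k=2$ and no $\lambda$ is resonant, so Theorem 7(b) applies. For $\nu=1$ and $f_2$, the choice $\lambda=1$ gives $f^\lambda=g$, and Theorem 7(c) applies. □

### 4.2. Targets of infinite order for Matérn kernels

A function $f$ is called *isoparametric* if $|\nabla f|^2$ and $\Delta f$ are functions of $f$.

**Proposition 11.** *For a Matérn kernel on an analytic Riemannian manifold, an analytic Morse target has $k=\infty$ if and only if it is a Laplace eigenfunction plus a constant, or is isoparametric. On a flat torus only the first possibility occurs. On the round sphere the second means that $f(x)=h(x\cdot x_0)$ with $h$ strictly monotone.*

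*Proof.* Sufficiency follows from (2) and the identity $\Delta F(f)=|\nabla f|^2F''(f)+(\Delta f)F'(f)$.

For necessity we follow the proof of Theorem 9. In Case 1, a single component gives an eigenfunction. If there are at least two, then $1,\varphi_1,\varphi_2$ are independent analytic elements of $V$ that $\Delta$ maps into $V$. The Wronskian argument applied to $\Delta$ gives $|\nabla f|^2,\Delta f\in V$. In Case 2, $\Pi$ commutes with $A$, hence with $\Delta=1-A^{1/s}$. So $\Delta f$ and $\Delta(f^2)$ belong to $V$, and $f$ is isoparametric.

If $|\nabla f|^2=b(f)$, Lemma 3 shows that all critical points are extrema. On a torus this contradicts the Morse inequalities. On the sphere there is a single minimum, since no critical point has index one. The function $\int_{\min f}^{f(x)}b(t)^{-1/2}dt$ has unit gradient off the critical points, and its gradient lines descend to the minimum. It is therefore the distance from that point. Conversely, a Morse function that is strictly monotone in this distance is isoparametric. □

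### 4.3. Kernels attaining every order

**Proposition 12.** *Let $\nu=1$ and $X=S^d$ with the uniform measure. Each value $k\in\{1,\dots,2s+1,\infty\}$ occurs for the target $f=e^{x_{d+1}}$ and some analytic operator $A$ of order $2s$. The operator can be taken arbitrarily close to $A_0=(1-\Delta)^s$.*

*Proof.* For $A_0$ itself, $k=\infty$ by Proposition 11. Put $z=x_{d+1}$, and write $F_j(z)$ for the functions $u_j$ associated with $A_0$. They are independent, since $f$ is not a finite sum of spherical harmonics. The vector field $Y=\nabla z$ acts on functions of $z$ as $(1-z^2)\,d/dz$.

Fix $0\le n\le2s$. Let $\mathcal Cg$ be the Wronskian of $F_0,\dots,F_{n-1},g$ with respect to $Y$. Then $\mathcal C=\sum_{l\le n}c_l(z)Y^l$ annihilates $F_0,\dots,F_{n-1}$ but not $F_n$. We construct a symmetric operator that acts on functions of $z$ as $x_1\mathcal C$.

We have $Y^*=-Y+d\cdot z$ and $Y(x_1g)=x_1(Y-z)g$. Hence $(x_1\mathcal C)^*=x_1\mathcal C'$, where $\mathcal C'$ has the same form as $\mathcal C$ and leading coefficient $(-1)^nc_n$. So $\mathcal C-\mathcal C'$ has order at most $2s-1$.

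The rotation field $\mathcal R=x_1\partial_2-x_2\partial_1$ is skew-symmetric and annihilates functions of $z$. Put
$$J=\mathcal R\circ x_2(\mathcal C-\mathcal C'),\qquad\mathcal D=\tfrac12\big(x_1\mathcal C+x_1\mathcal C'+J+J^*\big).$$
The operator $\mathcal D$ is symmetric, analytic and of order at most $2s$. On functions of $z$ we have $J=x_1(\mathcal C-\mathcal C')$ and $J^*=0$, so that $\mathcal D=x_1\mathcal C$.

For small $\eta\ne0$, the operator $A=A_0+\eta\mathcal D$ is elliptic and strictly positive. It satisfies $AF_j=F_{j+1}+\eta x_1\mathcal CF_j$ and $(AF_j,1)=0$. Therefore $u_j=F_j$ for $j\le n$, while $u_{n+1}=F_{n+1}+\eta x_1\mathcal CF_n+\text{const}\notin V$. Thus $k=n+1$. □

### 4.4. Regularization parameter choice

The best parameter in Theorem 7 depends on the unknown $k$. Following [3], let $\lambda_+$ minimize the empirical misranking risk of $f^\lambda_{\mathbf z}$ on an independent sample of size $m$. We use the grid $\Lambda_m=\{2^{-j}:0\le j\le\log_2m\}$.

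**Proposition 13.** *For every $\epsilon>0$,*
$$\mathbb EW(f^{\lambda_+}_{\mathbf z})\le2\min_{\lambda\in\Lambda_m}\mathbb EW(f^\lambda_{\mathbf z})+O(m^{-1+\epsilon}).$$
*In particular, if $k<\infty$, the left side is $O(m^{-2k/(2k+\gamma)})$.*

*Proof.* We use the variance argument of [6]. Condition on $\mathbf z$. For a candidate $g$, let $U(g)$ be its empirical risk minus that of $f$. This is a U-statistic with mean $W(g)$. Put $n(x)=\rho_X\{x':Z(g(x)-g(x'))\le0\}$. Hoeffding's variance formula gives
$$\operatorname{Var}U(g)\le C\Big(m^{-1}\int n^2d\rho_X+m^{-2}\Big).$$
Fix $\eta>0$. Lemma 3 and Hölder's inequality give $\rho_X\{x':|Z|\le t\}\le Ct^{1/(1+\eta)}$. So at least half of the mass counted by $n(x)$ has $|Z|\ge c\,n(x)^{1+\eta}$. By (1), $W(g)\ge c\int n^{2+\eta}d\rho_X$. Hence, for some $\zeta_g\ge0$ with $\mathbb E\zeta_g^2\le C$,
$$|U(g)-W(g)|\le\zeta_g\Big(\frac{W(g)^{1/(2+\eta)}}{\sqrt m}+\frac1m\Big)\le\frac{W(g)}2+C\Big(\frac{\zeta_g^2}m\Big)^{\frac{2+\eta}{2+2\eta}}+\frac{\zeta_g}m,$$
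where the second step is Young's inequality. Over the grid, $\mathbb E\max_g\zeta_g^2\le C\log m$. Apply the display to $f^{\lambda_+}_{\mathbf z}$, use $U(f^{\lambda_+}_{\mathbf z})\le U(f^\lambda_{\mathbf z})$, and take expectations with $\eta$ small. The last assertion follows from Theorem 7(a). □

**Remark 2.** The lower bound in (6) concerns deterministic parameters, which may depend on the target. Our analysis does not cover domains with boundary or the Gaussian kernel used in the experiments of [3]. For the Matérn kernel itself we have exhibited the Lavrentiev orders $1$, $2$ and $\infty$, and we do not know whether others occur.
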